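\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\cale{\mathcal{E}}

\begin{document}
\begin{frontmatter}
\title{\textbf{Identification of Analytic Systems from One Generic Transient: Sharp Rates in Noise, Record Length and Damping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Often the only experiment available on a nonlinear plant is a free transient that settles at an equilibrium, such as the spin-up of an unloaded windmill. We determine how accurately this underexcited record fixes an analytic vector field in $\R^n$ on a compact part of the domain of attraction, including states that were never visited. No parameterization is assumed, only a bound on a sufficiently thin complex neighborhood of that set. Suppose that the equilibrium is exponentially stable, that every mode is present in the transient, and that the eigenvalues satisfy an arithmetic condition which holds almost everywhere. If the state is measured with a small error $\eps$ during a time $T\ge1$, the best guaranteed accuracy lies between $e^{-C\Psi}$ and $e^{-c\Psi}$, where
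$$
\Psi=\min\Big\{L^{1/n},\,(LT^\nu)^{1/(n+(n-1)\nu)}\Big\},\qquad L=\log\frac1\eps,\qquad \nu=\frac{\pi}{2\arcsin\zeta},
$$
and $\zeta$ is the smallest damping ratio. The constants depend on the system, but not on $\eps$ or $T$. An on-line least squares estimator that does not know the eigenvalues attains this rate. For distinct nonresonant eigenvalues, the modal and arithmetic conditions are also necessary for the rate at $T=\infty$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec1}

Convergence proofs for parameter estimators rest on the richness of the data. Many plants, however, should not be probed, and all that can be recorded is their free motion towards an equilibrium. Bobtsov, Ortega, Aranovskiy and Cisneros \cite{BOAC} met this situation when estimating the power coefficient of a windmill. They recover the three parameters of the scalar equation
$$
\dot z=-z^3(\theta_1z-\theta_2)e^{-\theta_3z}
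$$
from one transient, and they single out the poverty of this record as a main obstacle. Their result needs the exact form of the nonlinearity and assumes interval excitation (IE) \cite{KR} of the regressor. Noise is studied only in simulation, where it biases the estimates. Behind their example lies the following question.\\

\noindent{\bf Transient Identification Problem} One solution of an unknown analytic system $\dot x=f(x)$, $x\in\R^n$, converges to a stable equilibrium. It is measured on $[0,T]$ with error at most $\eps$. Find the accuracy with which $f$ is determined on a given operating region, most of which the solution does not visit, and construct an on-line estimator that achieves it.\\

Earlier work falls into two groups. The first concerns {\em uniqueness} from exact data. Scholl {\em et al.} \cite{SBBK} relate it to sets of uniqueness, and Boull\'e {\em et al.} \cite{BHOT} prove a zero-one law for finite dictionaries. Shumaylov {\em et al.} \cite{SZ} derive uniqueness from chaos, and note that a linear planar spiral is also a set of uniqueness. The second group gives {\em error bounds} when there is a lasting source of information, for instance a mixing attractor \cite{SZ}, random inputs \cite{MGDL} or many random initial conditions \cite{HEN}. A single transient has none of these.

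In this paper we solve the problem, up to constants in the exponent, for almost every stable spectrum and almost every initial state. The admissible models are those bounded on a sufficiently thin complex neighborhood of the operating region. With $L=\log(1/\eps)$, the number of correct digits of $f$ is of the exact order
\begin{equation}
\label{psi}
\Psi(L,T):=\min\Big\{L^{1/n},\,(LT^\nu)^{\frac1{n+(n-1)\nu}}\Big\},\qquad \nu:=\frac{\pi}{2\arcsin\zeta},
\end{equation}
where $\zeta$ is the smallest damping ratio at the equilibrium. For $n=1$ this is the classical H\"older stability of analytic continuation \cite{TRE}. For $n\ge2$ we know of no earlier determination of the rate, and the picture is different:
\begin{itemize}
\item[(i)] no bound of the form $\eps^c$ is possible, even with an infinite record;
\item[(ii)] for a record of fixed length the exponent is set by the damping ratio, and {\em improves} with it;
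\item[(iii)] the record length needed to reach the best rate is of order $L^{1-1/n}$.
\end{itemize}

We proceed in three steps. First, Poincar\'e linearization turns a model error, evaluated along the transient, into a series of exponentials. Second, we continue this series analytically to times beyond the record, where its terms can be separated. This gives the upper bound. Third, we prove that nothing is lost in this detour. By duality, this amounts to a growth theorem for entire functions that are bounded on the exponents of the series. That theorem, in the spirit of Cartwright's \cite{CAR}, is the main technical step.

The closest mathematical results are the inequalities for polynomials on exponential curves of Coman and Poletsky \cite{CP}, extended in \cite{KL,KS}. From \cite{CP} we borrow the isolation of a coefficient by an annihilating polynomial, a product estimate, and the use of binomials at near-resonances. These inequalities do not give our result by truncation. At degree $d$ they lose a factor $\exp(cd^n\log d)$, while the truncation error of an analytic function is only $e^{-cd}$.

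Section \ref{sec2} describes the systems and Section \ref{sec3} states the problem precisely. Section \ref{sec4} collects some lemmata. The upper and lower bounds are proved in Sections \ref{sec5} and \ref{sec6}. Section \ref{sec7} gives the main result and the estimator, Section \ref{sec8} gives consequences and examples, and Section \ref{sec9} concludes.\\

\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, except that $|m|:=\sum_j|m_j|$ for multi-indices $m\in\Z^n$. Also, $\N=\{0,1,\dots\}$, $m\cdot\mu:=\sum_jm_j\mu_j$, $w^k:=\prod_jw_j^{k_j}$, $\|g\|_X:=\sup_X|g|$, and $\mathbf e_j$ is the $j$th unit vector. The positive constants $c,C$ may change from line to line, while numbered constants are fixed. They depend on the system, its initial state and the sets $K,\Omega$ below, but never on $\eps$ or $T$. Throughout, $1\le T\le\infty$ and $0<\eps\le\eps_0$ for a small constant $\eps_0$. We use repeatedly that replacing $\eps$ by $C\eps^c$ changes $\Psi$ by at most a constant factor, and that $\Psi\to\infty$ as $\eps\to0$, uniformly in $T$.

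\section{Class of Systems and Modal Coordinates}
\label{sec2}

Consider the real analytic system
\begin{equation}
\label{sys}
\dot x=f(x),\qquad x(0)=x_0\in\R^n,
\end{equation}
with an equilibrium $\bar x$ at which the Jacobian has eigenvalues $-\mu_1,\dots,-\mu_n$. We want to know $f$ on an operating region $K$. The following is assumed throughout.\\

\noindent{\bf Assumption A1} [Stable transient] The $\mu_j$ have positive real parts, are distinct, and are nonresonant, that is, $\mu_j\ne k\cdot\mu$ for $k\in\N^n$, $|k|\ge2$. The set $K$ is a compact connected subset of the domain of attraction of $\bar x$. Its interior contains $\bar x$ and $x(t)$ for all $t\ge0$.\\

By Poincar\'e's linearization theorem \cite[\S24]{ARN}, these conditions on the eigenvalues give a biholomorphism $\psi=(\psi_1,\dots,\psi_n)$ near $\bar x$ with
$$
\psi(\bar x)=0,\qquad \nabla\psi_j\cdot f=-\mu_j\psi_j .
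$$
If $\Phi_s$ is the flow, the formula $\psi_j=e^{\mu_js}\psi_j\circ\Phi_s$ extends $\psi$ analytically to the domain of attraction, as in \cite{LM}. We fix any $\rho>0$ so small that $f$ and $\psi$ are holomorphic and bounded on
$$
\Omega:=\{\xi\in\C^n:\ \operatorname{dist}(\xi,K)<\rho\}.
$$
For a linear system every $\rho$ qualifies. Finally, we set
$$
\sigma:=\min_j\re\mu_j,\qquad \mu_*:=\max_j|\mu_j|,\qquad \zeta:=\min_j\frac{\re\mu_j}{|\mu_j|},\qquad \beta:=\frac{\nu}{1+\nu},
$$
with $\nu\ge1$ as in \eqref{psi}. The angle $\vartheta:=\max_j|\arg\mu_j|=\arccos\zeta$ satisfies
\begin{equation}
\label{ang}
\pi-2\vartheta=\pi/\nu,\qquad 2\pi-2\vartheta=\pi/\beta .
\end{equation}

\section{Problem Formulation}
\label{sec3}

\subsection{Identification task}

The record is a measurable signal $y$ with $|y(t)-x(t)|\le\eps$ on $[0,T]$. A {\em competitor} is a field $f+h$, where $h:\Omega\to\C^n$ is holomorphic, real at real points, and $\|h\|_\Omega\le1$. Let $x_h$ be its solution from $x_0$. The {\em ambiguity} of the experiment is
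$$
\cale(\eps,T):=\sup\big\{\|h\|_K:\ f+h\text{ is a competitor and }|x_h-x|\le\eps\text{ on }[0,T]\big\}.
$$
All the models in this supremum can produce the record $y=x$. Hence no estimator, on-line or not, can guarantee for all of them an error below $\cale/2$. The task is to find the order of $\log(1/\cale)$ and to attain it on-line. We use two further assumptions.\\

\noindent{\bf Assumption A2} [Modes] Every mode is present: $\psi_j(x_0)\ne0$ for all $j$.\\

\noindent{\bf Assumption A3} [Arithmetic] There is $a>0$ such that
$$
|m\cdot\mu|\ge e^{-a|m|^n}\qquad\text{for all }m\in\Z^n\setminus\{0\}.
$$

Under {\bf A2} we scale $\psi$ so that $\psi_j(x_0)=1$. Then $\psi^k(x(t))=e^{-(k\cdot\mu)t}$.

\subsection{Discussion on the assumptions}

\noindent{\bf D1} Assumption {\bf A2} removes only the zero sets of $n$ nonzero analytic functions. For $n=1$ it says $x_0\ne\bar x$.\\

\noindent{\bf D2} By the Borel--Cantelli lemma, {\bf A3} holds for almost every spectrum with any given number of complex pairs. It always holds for $n=1$ and for a planar focus, because the numbers $m\cdot\mu$ then form a lattice. It implies the distinctness and nonresonance required in {\bf A1}.\\

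\noindent{\bf D3} No excitation of a regressor is postulated. It will be derived in Corollary \ref{cor1}.

\section{Preliminary Lemmata}
\label{sec4}

\subsection{Four standard estimates}

\begin{lemma}
\label{lem1}
\begin{itemize}
\item[(a)] Let $X_1,X_2$ be compact subsets of a bounded domain $U\subset\C^n$, and let $X_1$ contain a ball of $\R^n$ or of $\C^n$. There is $\kappa\in(0,1]$ such that $\|g\|_{X_2}\le\|g\|_{X_1}^\kappa$ for all holomorphic $g$ with $\|g\|_U\le1$.
\item[(b)] Let $H$ be holomorphic with $|H|\le1$ on $\re s>0$, and let $|H|\le\delta\le1$ on $(0,r]$. Then $|H(s)|\le\delta^{2r/(\pi s)}$ for real $s>r$.
\item[(c)] Consider a circular sector of radius $\varrho$ and opening at most $\pi/\beta$. Let $H$ be entire, with $\log|H|\le M_1$ on the two sides and $\log|H|\le M_2$ on the arc, where $M_1,M_2\ge0$. Then $\log|H|\le M_1+2M_2(r/\varrho)^\beta$ at the points of the sector at distance $r$ from the vertex.
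\item[(d)] Let $|\ddot u|\le C$ and $\int|u|^2\le\eta^5\le1$ on an interval of length one. Then $|u|+|\dot u|\le C\eta$ there.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the two-constants theorem for the nonpluripolar set $X_1$ \cite[Ch.~4]{KLI}.

Parts (b) and (c) are the planar two-constants theorem \cite[Ch.~4]{RAN}. In (b), the map $s\mapsto\sqrt{s^2-r^2}$ shows that the slit has harmonic measure $\frac2\pi\arcsin(r/s)$ at $s$. In (c), a power map takes the sector to the unit half-disc, and the point to some $w$ with $|w|\le(r/\varrho)^\beta$. There the arc has harmonic measure at most $\frac4\pi\arctan|w|$.

For (d), take a subinterval of length $\eta$ containing the given point. On it the root mean square of $u$ is at most $\eta^2$, and $u$ is within $C\eta^2$ of its tangent at that point. So the tangent has size $O(\eta^2)$ and slope $O(\eta)$.
\end{proof}

\subsection{Reduction to a scalar problem}

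Call a holomorphic $g:\Omega\to\C$ {\em admissible} if $\|g\|_\Omega\le1$ and $|g(x(t))|\le\eps$ on $[0,T]$. Let $E(\eps,T)$ be the supremum of $\|g\|_K$ over admissible $g$.

\begin{lemma}
\label{lem2}
We have $cE(\eps,T)\le\cale(\eps,T)\le\sqrt n\,E(C\eps^{2/5},T)$.
\end{lemma}

\begin{proof}
Put $\tilde x=x_h-x$. If $|\tilde x|\le\eps$ on $[0,T]$, both solutions stay in $K$ and have bounded second derivatives. Lemma \ref{lem1}(d) gives $|\dot{\tilde x}|\le C\eps^{2/5}$. Therefore
$$
h(x)=\dot{\tilde x}-\big[(f+h)(x_h)-(f+h)(x)\big]=O(\eps^{2/5}),
$$
which proves the second inequality.

Conversely, let $g$ be admissible. The functions $\frac12\big(g(\xi)+\overline{g(\bar\xi)}\big)$ and $\frac1{2i}\big(g(\xi)-\overline{g(\bar\xi)}\big)$ are admissible and real at real points. One of them, say $g_0$, has $\|g_0\|_K\ge\|g\|_K/2$. Take $h=\eta g_0\mathbf e_n$ with a small constant $\eta$. As long as $|\tilde x|\le\eps$ and $t\le T$,
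$$
\dot{\tilde x}=\nabla f(x(t))\tilde x+r(t),\qquad |r(t)|\le C(\eta+\eps_0)\eps .
$$
Since $\nabla f(x(t))$ tends to a Hurwitz matrix, the linear part is uniformly exponentially stable. Thus $|\tilde x|\le C(\eta+\eps_0)\eps\le\eps/2$ for small $\eta$ and $\eps_0$, and $|\tilde x|$ never reaches $\eps$ on $[0,T]$.
\end{proof}

Fix $b\ge0$ such that the local inverse $\psi^{-1}$ maps a neighborhood of the polydisc $\{|w_j|\le e^{-b}\}$ into $\Omega$. For $\|g\|_\Omega\le1$ write $g\circ\psi^{-1}=\sum_{k\in\N^n}g_kw^k$. Cauchy's inequalities and Lemma \ref{lem1}(a) give, for a constant $\kappa>0$,
\begin{equation}
\label{coef}
|g_k|\le e^{b|k|}\|g\|_K^\kappa\le e^{b|k|},\qquad
\|g\|_K\le\Big(\sum_k|g_k|e^{-(b+1)|k|}\Big)^\kappa .
\end{equation}

\subsection{Small divisors}

\begin{lemma}
\label{lem3}
Under {\bf A3}, for all $D\ge1$,
$$
\sum_{0<|m|\le D}\log^+\frac{D}{|m\cdot\mu|}\le CD^n .
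$$
\end{lemma}

\begin{proof}
Let $\mathcal N(r)$ count the $m$ with $0<|m|\le D$ and $|m\cdot\mu|\le r$. The sum equals $\int_0^D\mathcal N(r)\,dr/r$. For $r\ge1$, each choice of $m_2,\dots,m_n$ leaves at most $Cr$ values of $m_1$. So $\mathcal N(r)\le CrD^{n-1}$, and this range contributes at most $CD^n$.

Now let $r=e^{-s}$ with $s>0$. By {\bf A3}, $\mathcal N(r)=0$ if $s>aD^n$. Otherwise, two counted points satisfy $|(m-m')\cdot\mu|\le2e^{-s}$. By {\bf A3} again, they are at least $\delta=c(1+s)^{1/n}$ apart, where $c\le\delta\le CD$. All counted points lie within a constant distance of the hyperplane orthogonal to $\re\mu$. Comparing volumes gives $\mathcal N(e^{-s})\le C(D/\delta)^{n-1}$. The remaining contribution is thus at most
$$
CD^{n-1}\int_0^{aD^n}(1+s)^{-(n-1)/n}ds\le CD^n .\qedhere
$$
\end{proof}

\section{An Upper Bound on the Ambiguity}
\label{sec5}

\begin{proposition}
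\label{pro1}
Under {\bf A1}--{\bf A3}, $E(\eps,T)\le e^{-c\Psi(L,T)}$.
\end{proposition}

\begin{proof}
Let $g$ be admissible and put $G(t)=g(x(t))$. Fix $t_1\ge1$ so large that $\sigma t_1\ge2(b+1)$ and $x(t)=\psi^{-1}(e^{-\mu_1t},\dots,e^{-\mu_nt})$ for $t\ge t_1$. For such $t$,
$$
G(t)=\sum_lg_le^{-(l\cdot\mu)t}.
$$

\noindent{\em (Continuation beyond the record)} The function $G$ is holomorphic and bounded by one on a fixed complex neighborhood of $[0,2t_1]$. By Lemma \ref{lem1}(a) in one variable, $|G|\le\eps^c$ on $[0,T_1]$, where $T_1=\max\{T,2t_1\}$.

By \eqref{ang}, $\re(\mu_js)\ge0$ for all $j$ when $|\arg s|<\pi/(2\nu)$. Hence $H(s)=G(t_1+s^{1/\nu})$ is holomorphic and bounded by one on $\re s>0$. If $T<\infty$, apply Lemma \ref{lem1}(b) with $r=(T_1-t_1)^\nu\ge(T/2)^\nu$. In all cases we obtain
\begin{equation}
\label{cont}
|G(t)|\le\exp\big(-cL\min\{1,(T/t)^\nu\}\big),\qquad t>0 .
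\end{equation}

\noindent{\em (Isolation of a coefficient)} Let $d\ge1$ be an integer and $|k|\le d$. Put
$$
D=\lceil4\mu_*/\sigma\rceil d,\qquad \tau=\frac1{2\mu_*D},\qquad z_l=e^{-(l\cdot\mu)\tau}.
$$
For $|l|\le D$ we have $|z_l|\le1$ and $|l\cdot\mu|\tau\le\frac12$, so $|z_k-z_l|\ge c|(k-l)\cdot\mu|/D$. The polynomial
$$
\sum_iv_iz^i:=\prod_{l\in\N^n,\ |l|\le D,\ l\ne k}\frac{z-z_l}{z_k-z_l}
$$
has degree at most $CD^n$. By Lemma \ref{lem3},
$$
\sum_i|v_i|\le\prod_{l}\frac{CD}{|(k-l)\cdot\mu|}\le e^{C_1D^n}.
$$
Let $t_0=C_2D^{n-1}$ with $C_2=\max\{t_1,4(C_1+1)/\sigma\}$. In the sum $\sum_iv_iG(t_0+i\tau)$, all terms of the series with $|l|\le D$ cancel, except $g_ke^{-(k\cdot\mu)t_0}$. For $t\ge t_0$ the terms with $|l|>D$ have total size at most
$$
\sum_{|l|>D}e^{(b-\sigma t_0)|l|}\le Ce^{-\sigma Dt_0/2}.
$$
Moreover, $|e^{(k\cdot\mu)t_0}|\le e^{\sigma Dt_0/4}$ and $\sigma Dt_0/4\ge(C_1+1)D^n$. All sampling times are $O(d^{n-1})$. We conclude that
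\begin{equation}
\label{iso}
|g_k|\le e^{C_3d^n}\sup_{0\le t\le C_3d^{n-1}}|G(t)|+Ce^{-d^n}.
\end{equation}

\noindent{\em (Choice of the degree)} Take $d=\lfloor c_0\Psi\rfloor$ with $c_0<1$. Then $d^n\le c_0L$ and $d^{n+(n-1)\nu}\le c_0LT^\nu$. For small $c_0$, \eqref{cont} bounds the supremum in \eqref{iso} by $e^{-(C_3+1)d^n}$. Thus $|g_k|\le Ce^{-d^n}$ for all $|k|\le d$, and \eqref{coef} gives
$$
\|g\|_K\le\Big(Ce^{-d^n}+\sum_{|k|>d}e^{-|k|}\Big)^\kappa\le e^{-c\Psi}.\qedhere
$$
\end{proof}

\section{Construction of Indistinguishable Models}
\label{sec6}

The estimate \eqref{cont} treats $G$ as an arbitrary bounded function on a sector and ignores its exponents. We now show that it nevertheless gives the right order. The reason is that an entire function of moderate growth cannot tell the discrete set $\{k\cdot\mu\}$ from the edges of the cone that contains it.

\subsection{Entire functions bounded on the exponents}

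In this subsection $n\ge2$, {\bf A3} holds, and $F$ is an entire function with
\begin{equation}
\label{bdd}
|F(k\cdot\mu)|\le2\qquad\text{for all }k\in\N^n .
\end{equation}

\begin{lemma}
\label{lem4}
Let $1\le\ell\le q$ be integers and $R=\ell^{n-1}$. Let $s=k\cdot\mu+v\mu_j$, where $k\in\N^n$, $k_j\ge q$ and $0\le v\le1$. Then
$$
|F(s)|\le e^{C_4R(\ell+\log q)}+e^{-2qR}\max_{|s'-s|\le C_4q}|F(s')| .
$$
\end{lemma}

\begin{proof}
We interpolate $F$ at the $N=(2q+1)R$ distinct nodes $(k+l+i\mathbf e_j)\cdot\mu$. Here $i$ is an integer with $|i|\le q$, $l_j=0$, and the other entries of $l$ lie in $\{0,\dots,\ell-1\}$. All nodes are within $r_0=Cq$ of $s$. Hermite's remainder formula on the circle $|s'-s|=4r_0$ bounds the interpolation error at $s$ by $3^{-N}$ times the maximum of $|F|$ on that circle. This gives the second term.

It remains to bound the Lagrange polynomials at $s$. Subtract $k\cdot\mu$ and divide by $\mu_j$. The point $s$ becomes $v$, and the nodes become $R$ progressions $\alpha_l+i$ with $|\alpha_l|\le C\ell$. Fix a node $\alpha_{l_0}+i_0$. We estimate the factors of its Lagrange polynomial one progression at a time.

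\noindent{\em (Numerator)} For every $u\in\C$,
$$
\prod_{|i|\le q}|u-i|\le q!^2\,|u|\prod_{i\ge1}\Big(1+\frac{|u|^2}{i^2}\Big)\le q!^2e^{\pi|u|}.
$$
If the factor with $i=i_0$ is omitted, the bound $q!^2e^{\pi(|u|+2)}$ holds. This is clear for $|u-i_0|\ge1$ and follows from the maximum principle otherwise. Taking $u=v-\alpha_l$, each progression contributes at most $q!^2e^{C\ell}$.

\noindent{\em (Denominator)} Let $u=\alpha_{l_0}+i_0-\alpha_l$, and let $i_*$ be an integer of $[-q,q]$ nearest to $u$. Then $|u-i|\ge|i-i_*|-\frac12$ for $|i|\le q$. Since $\prod_{i=1}^r(i-\frac12)\ge r!/(r+1)$,
$$
\prod_{|i|\le q,\ i\ne i_*}|u-i|\ge\frac{(q+i_*)!\,(q-i_*)!}{(q+i_*+1)(q-i_*+1)}\ge\frac{q!^2}{(q+1)^2}.
$$
For $l=l_0$, the factor with $i=i_*$ is the omitted one. For $l\ne l_0$ it equals $|m\cdot\mu|/|\mu_j|$, where $m=l_0-l+(i_0-i_*)\mathbf e_j\ne0$. If it is less than one, then $|i_0-i_*|\le C\ell$, so $|m|\le C\ell$. Different $l$ give different $m$. By Lemma \ref{lem3}, the product of these remaining factors is at least $e^{-C\ell^n}$.

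Each Lagrange polynomial is therefore at most $\big(e^{C\ell}(q+1)^2\big)^Re^{C\ell R}$ in modulus at $s$. Summing over the nodes and using \eqref{bdd} gives the first term.
\end{proof}

\begin{lemma}
\label{lem5}
Let $1\le T\le L^{1-1/n}$ and let $B_0\ge1$ be a constant. If $|F(s)|\le e^{L+B_0T|s|}$ on $\C$, then
$$
\log|F(s)|\le C\Psi^{n-1}(\Psi+|s|)\qquad\text{for all }s\in\C .
$$
\end{lemma}

\begin{proof}
In this range the minimum in \eqref{psi} is its second term, and $\Psi^n\le L$. It follows that
\begin{equation}
\label{rel}
T\le\Psi^{n-1},\qquad L^{1-\beta}T^\beta=\Psi^{n-\beta},\qquad \log L\le C\Psi .
\end{equation}
Let $\ell=\lceil A\Psi\rceil$ and $R=\ell^{n-1}$, so that $R\ge A\Psi^{n-1}\ge AT$. The constant $A\ge1$ is chosen below, and $C_5,C_6$ will not depend on it. Put $M(r)=\log^+\max_{|s|\le r}|F(s)|$.

Number the eigenvalues so that $\arg\mu_1=\vartheta$. Since $f$ is real, $\overline{\mu_1}$ is also one of the $\mu_j$. For an integer $p\ge\ell$, consider the two rays
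$$
s_p+v\mu_1,\qquad s_p+v\overline{\mu_1}\qquad(v\ge0),\qquad s_p:=p(\mu_1+\overline{\mu_1}).
$$
They coincide if $\vartheta=0$. Lemma \ref{lem4} applies at each of their points, with $q=p+\lfloor v\rfloor$. The disc in that lemma lies in $\{|s'|\le C_5q\}$, where $C_5=C_4+3\mu_*$.

We prove by {\em descending} induction that
\begin{equation}
\label{ind}
M(C_5q)\le2qR\qquad\text{for all integers }q\ge p_0,
\end{equation}
where $p_0$ is a constant multiple of $\ell$. If $A\ge B_0C_5$, the growth hypothesis gives this inequality for all $q\ge L/R$. Suppose it holds for all $q\ge p$, where $p>p_0\ge\ell$. We may assume $p-1<L/R$, and then $p\le2L/T$.

Let $\mathcal D$ be the disc with center $s_p$ and radius $\varrho=4(C_5+2\mu_*)L/T$. On its boundary, $\log|F|\le CL$. On the parts of the rays inside $\mathcal D$ we have $p\le q\le CL$. There the induction hypothesis bounds the second term of Lemma \ref{lem4} by one, so \eqref{rel} gives $\log|F|\le C\ell R$.

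By \eqref{ang}, the rays cut $\mathcal D$ into one or two sectors of opening at most $\pi/\beta$. The points with $|s|\le C_5p$ are within $(C_5+2\mu_*)p\le\varrho/2$ of the vertex. Lemma \ref{lem1}(c), \eqref{rel} and $p\ge\Psi$ now give, with $C_6\ge1$,
\begin{align*}
M(C_5p)&\le C_6\ell R+C_6L\Big(\frac{pT}{L}\Big)^\beta\\
&=C_6\ell R+C_6p^\beta\Psi^{n-\beta}\\
&\le C_6\ell R+C_6p\Psi^{n-1}.
\end{align*}
Choose $p_0=\lceil2C_6\rceil\ell$ and $A=\max\{B_0C_5,2C_6\}$. Then
$$
M(C_5(p-1))\le M(C_5p)\le pR\le2(p-1)R,
$$
which completes the induction. The lemma follows from \eqref{ind} with $q=\max\{p_0,\lceil|s|/C_5\rceil\}$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}
\label{pro2}
Under {\bf A1}--{\bf A3}, $E(\eps,T)\ge e^{-C\Psi(L,T)}$.
\end{proposition}

\begin{proof}
By \eqref{coef}, it suffices to find an admissible $g$ and an index $|k|\le C\Psi$ with $|g_k|\ge e^{-C\Psi}$. In both cases below, $\Lambda\subset\N^n$ is a cube with $N=(d+1)^n$ points. We put $Q(s)=\prod_{l\in\Lambda}(s-l\cdot\mu)$, and let $k\in\Lambda$ minimize $|Q'(k\cdot\mu)|$. The numbers
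$$
\pi_l:=Q'(k\cdot\mu)/Q'(l\cdot\mu),\qquad l\in\Lambda,
$$
then satisfy $|\pi_l|\le1$ and $\pi_k=1$.\\

\noindent{\em (Long records: $T\ge L^{1-1/n}$)} This case includes $n=1$, and here $\Psi=L^{1/n}$. Take $d=\lceil\Psi\rceil$, $A=\lceil e\mu_*/\sigma\rceil$ and $\Lambda=\{Ad,\dots,(A+1)d\}^n$. The nodes $l\cdot\mu$ have mutual distances at most $n\mu_*d$, and real parts at least $\sigma_0=en\mu_*d$.

The sum $\sum_l\pi_le^{-(l\cdot\mu)t}$ is $Q'(k\cdot\mu)$ times the divided difference of $s\mapsto e^{-st}$ at these nodes. The Hermite--Genocchi formula bounds it, for all $t\ge0$, by
$$
(n\mu_*d)^{N-1}\frac{t^{N-1}e^{-\sigma_0t}}{(N-1)!}\le\Big(\frac{n\mu_*d}{\sigma_0}\Big)^{N-1}\le e^{-d^n}\le\eps .
$$
So $g=e^{-Cd}\sum_l\pi_l\psi^l$ is admissible for large $C$, and $g_k=e^{-Cd}$.\\

\noindent{\em (Short records: $T<L^{1-1/n}$)} Here $n\ge2$. We use the usual duality of optimal recovery \cite{MR}. Fix $B\ge0$ with $\|\psi_j\|_\Omega\le e^{B\sigma}$ for all $j$. For a large constant $A$, take
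$$
d=\lceil A\Psi\rceil,\qquad \Lambda=\{0,\dots,d\}^n,\qquad r=n\mu_*d,\qquad \delta=\frac{e^{-Br}}{2N}.
$$
On finite sums $g=\sum_{l\in\N^n}g_l\psi^l$, of any degree, define the norm
$$
\|g\|_*:=\sum_l|g_l|e^{B\re(l\cdot\mu)}+\frac1\eps\sup_{0\le t\le T}|g(x(t))| .
$$
Every $g$ with $\|g\|_*\le1$ is admissible. If one of them has $|g_k|>\delta$, we are done.

Suppose instead that $|g_k|\le\delta\|g\|_*$ for all $g$. The Hahn--Banach and Riesz theorems then give numbers $\gamma_l$ and a complex measure $\lambda$ on $[0,T]$ such that, for all $g$,
$$
g_k=\sum_l\gamma_lg_l+\int g(x(t))\,d\lambda(t),\qquad |\gamma_l|\le\delta e^{B\re(l\cdot\mu)},\qquad \|\lambda\|\le\delta/\eps .
$$
Set $F(s)=e^{-Bs}\int e^{-st}d\lambda(t)$. Testing with $g=\psi^l$ shows that
$$
|F(l\cdot\mu)|\le\delta\quad(l\in\N^n,\ l\ne k),\qquad (2N-1)\delta\le|F(k\cdot\mu)|\le2 .
$$
Also $|F(s)|\le e^{L+(B+1)T|s|}$. By Lemma \ref{lem5}, $\log|F|\le C_7d\Psi^{n-1}$ on $|s|=7r$, with $C_7$ independent of $A$.

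All nodes lie in $|s|\le r$, so the residue theorem gives
$$
\sum_{l\in\Lambda}\pi_lF(l\cdot\mu)=\frac{Q'(k\cdot\mu)}{2\pi i}\oint_{|s|=7r}\frac{F(s)}{Q(s)}\,ds .
$$
The left side has modulus at least $(2N-1)\delta-(N-1)\delta=\frac12e^{-Br}$. On the right, $|Q'(k\cdot\mu)|\le(2r)^{N-1}$ and $|Q(s)|\ge(6r)^N$. Hence
$$
\tfrac12e^{-Bn\mu_*d}\le2\exp\big(-d^n+C_7d\Psi^{n-1}\big).
$$
This forces $d^{n-1}\le C\Psi^{n-1}$ with $C$ independent of $A$, which is false for large $A$.
\end{proof}

\section{The Sharp Rate and an Estimator that Attains It}
\label{sec7}

We can now state the main result.

\begin{proposition}
\label{pro3}
Consider the system \eqref{sys} under {\bf A1}, with $\Omega$ as in Section \ref{sec2}.
\begin{itemize}
\item[(a)] If {\bf A2} and {\bf A3} hold, there are $c,C,\eps_0>0$ such that
$$
e^{-C\Psi(L,T)}\le\cale(\eps,T)\le e^{-c\Psi(L,T)}
$$
for all $0<\eps\le\eps_0$ and $1\le T\le\infty$, where $L=\log(1/\eps)$ and $\Psi$ is given by \eqref{psi}.
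\item[(b)] Conversely, if $\cale(\eps,\infty)\le\exp(-cL^{1/n})$ for some $c>0$ and all small $\eps$, then {\bf A2} and {\bf A3} hold.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows from Lemma \ref{lem2} and Propositions \ref{pro1} and \ref{pro2}.

For (b), suppose first that $\psi_j(x_0)=0$. Then $\psi_j$ vanishes along the transient. By Lemma \ref{lem2}, $\cale(\eps,\infty)$ does not tend to zero, a contradiction. So {\bf A2} holds.

Given $m\ne0$, let $m^+,m^-\in\N^n$ be its positive and negative parts, and put
$$
g=e^{-C|m|}\psi_1\big(\psi^{m^+}-\psi^{m^-}\big),
$$
with $C$ so large that $\|g\|_\Omega\le1$. Then
$$
|g(x(t))|\le|m\cdot\mu|\,te^{-\sigma t}\le|m\cdot\mu|/\sigma .
$$
By \eqref{coef} and Lemma \ref{lem2}, $\cale(\eps,\infty)\ge e^{-C|m|}$ whenever $|m\cdot\mu|/\sigma\le\eps\le\eps_0$. The assumed bound first shows that $m\cdot\mu\ne0$. It then shows that either $|m\cdot\mu|>\sigma\eps_0$ or $\log(\sigma/|m\cdot\mu|)\le C|m|^n$. This gives {\bf A3}.
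\end{proof}

The proofs use $\psi$ and $\mu$, but an estimator does not need them. Let $\mathcal H$ be the real Hilbert space of square integrable holomorphic functions on $\Omega$ that are real at real points. Let $\chi_1,\chi_2,\dots$ be any orthonormal basis of it. The series $\sum_j\chi_j(\xi)^2$ is the squared norm of evaluation at $\xi\in K$, so it converges uniformly on $K$ by Dini's theorem. Choose $n_\chi$ with $\sum_{j>n_\chi}\chi_j^2\le\eps^2$ on $K$, and set $\chi=\operatorname{col}(\chi_1,\dots,\chi_{n_\chi})$. This choice uses only $K$, $\rho$ and $\eps$.

\begin{proposition}
\label{pro4}
Let {\bf A1}--{\bf A3} hold and let $|y-x|\le\eps\le\eps_0$. Define the filters and the least squares estimator
\begin{align*}
\dot\phi&=-\phi+\chi(y),&\phi(0)&=0,\\
\dot y_f&=-y_f+y,&y_f(0)&=y(0),\\
\dot{\hat\Theta}&=P\phi\,\big(y-y_f-\hat\Theta^\top\phi\big)^\top,&\hat\Theta(0)&=0,\\
\dot P&=-P\phi\phi^\top P,&P(0)&=\eps^{-1}I .
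\end{align*}
Then $\hat f_T:=\hat\Theta^\top(T)\chi$ satisfies
$$
\|\hat f_T-f\|_K\le e^{-c\Psi(L,T)}\qquad\text{for all }1\le T\le1/\eps .
$$
If the estimator is frozen at time $1/\eps$, the bound holds for all $T\ge1$.
\end{proposition}

\begin{proof}
Let $\mathfrak F$ be the filter $\dot u=-u+(\cdot)$ with zero initial state, and put $Y=y-y_f$. Then $|Y-\mathfrak F[f(x)]|\le2\eps$.

Let $\Omega'$ be defined like $\Omega$, with radius $\rho/2$. For any matrix $\Theta'$, the mean value inequality gives $\|\Theta'^\top\chi\|_{\Omega'}\le C|\Theta'|$, with $C$ independent of $n_\chi$. By Cauchy's inequalities,
\begin{equation}
\label{lip}
\big|\Theta'^\top\phi-\mathfrak F[\Theta'^\top\chi(x)]\big|\le C|\Theta'|\eps .
\end{equation}
Let $\Theta$ contain the first $n_\chi$ coefficients of the components of $f$. Then $|\Theta|\le C$ and $\|f-\Theta^\top\chi\|_K\le C\eps$, so $|Y-\Theta^\top\phi|\le C\eps$.

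The matrix $\hat\Theta(T)$ minimizes
$$
J(\Theta')=\eps|\Theta'|^2+\int_0^T|Y-\Theta'^\top\phi|^2dt .
$$
For $T\le1/\eps$ we get $J(\hat\Theta(T))\le J(\Theta)\le C\eps$. In particular $|\hat\Theta(T)|\le C$, and $h:=\hat f_T-f$ satisfies $\|h\|_{\Omega'}\le C$.

By \eqref{lip}, the signal $u=\mathfrak F[h(x)]$ satisfies $\int_0^T|u|^2\le C\eps$, and $\ddot u$ is bounded. Lemma \ref{lem1}(d) gives
$$
|h(x(t))|=|u+\dot u|\le C\eps^{1/5}\qquad\text{on }[0,T].
$$
Now apply Proposition \ref{pro1} on $\Omega'$ to the components of $h/C$. The last claim holds because $\Psi$ is constant for $T\ge L^{1-1/n}$.
\end{proof}

\subsubsection*{Discussion}

\noindent{\bf D4} Knowing the equilibrium and the Jacobian there does not improve the order. Indeed, multiply the function $g$ of Proposition \ref{pro2} by $c(\xi_1-\bar x_1)^2$. The resulting competitor has the same equilibrium and Jacobian as $f$. Lemma \ref{lem1}(a), applied to a ball of $K$ on which $\xi_1\ne\bar x_1$, shows that the product still has norm at least $e^{-C\Psi}$ on $K$.\\

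\noindent{\bf D5} For a scalar equation of order $n$, one sensor gives the same order of ambiguity as the full state. Suppose $\dot x_i=x_{i+1}$ for $i<n$ and only $x_1$ is measured. Consider competitors of the same form whose solutions stay in $K$. The lower bound persists, because Lemma \ref{lem2} perturbs only the last equation. So does the upper bound, because $|\tilde x_1|\le\eps$ implies $|\tilde x|\le C\eps^{1/n}$ by the Landau--Kolmogorov inequality.

\section{Consequences and Examples}
\label{sec8}

\subsection{Interval excitation}

For analytic functions of the state, IE is a consequence of our assumptions, and its level can be bounded.

\begin{corollary}
\label{cor1}
Let {\bf A1}--{\bf A3} hold and $1\le T<\infty$. Let the entries of $\varphi$ be linearly independent real analytic functions on a connected open neighborhood of $K$. Then $W:=\int_0^T\varphi(x(t))\varphi^\top(x(t))\,dt$ is positive definite. If $\varphi$ lists the monomials of degree at most $d$, with $d\ge1$, then
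$$
W\ge\exp\Big(-Cd^n\max\{1,d^{n-1}/T\}^\nu\Big)I .
$$
\end{corollary}

\begin{proof}
If $v^\top Wv=0$, then $v^\top\varphi$ vanishes along the record. Proposition \ref{pro1}, with a smaller $\rho$ and $\eps\to0$, shows that it vanishes on $K$. Hence $v=0$.

For monomials and $|v|=1$ we have $\|v^\top\varphi\|_\Omega\le e^{Cd}$. Also $\|v^\top\varphi\|_K\ge e^{-Cd}$, by Lemma \ref{lem1}(a) on a ball containing $K$ and the unit polydisc. Let $\eta=v^\top Wv$, which we may assume is small. By Lemma \ref{lem1}(d), $e^{-Cd}v^\top\varphi$ is admissible with $\eps=C\eta^{1/5}$. Proposition \ref{pro1} gives $\Psi(\log(1/\eta),T)\le Cd$, which is the claim.
\end{proof}

\subsection{The windmill}

Off-grid and in constant wind, the model of \cite{BOAC} is $\dot z=-\kappa_wz^3C_p(z)$ with a known $\kappa_w>0$. Let $C_p$ be {\em any} analytic function on $z>0$ with a single zero $\bar z$, at which $C_p'(\bar z)>0$. Let $z(0)\ne\bar z$, and let $K\subset(0,\infty)$ be a compact interval with $z(0)$ and $\bar z$ in its interior.

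Then {\bf A1}--{\bf A3} hold and $\Psi=L$. Proposition \ref{pro4} recovers $C_p$ on $K$ with error at most $\eps^c$ from a record of length one, whether or not the maximum power point was crossed. The order does not depend on $T$, in agreement with the advice in \cite{BOAC} to stop the estimator after a finite time.

\subsection{Planar systems}

With a second state, stopping at a fixed time does cost accuracy. The table gives the order of $\log(1/\cale)$ under {\bf A1}--{\bf A3}.
\begin{center}
\begin{tabular}{lccc}
\hline
System & $\nu$ & $T$ fixed & $T\ge L^{1-1/n}$\\
\hline
$n=1$ & $1$ & $L$ & $L$\\
$n=2$, real eigenvalues & $1$ & $L^{1/3}$ & $L^{1/2}$\\
$n=2$, $\zeta=1/\sqrt2$ & $2$ & $L^{1/4}$ & $L^{1/2}$\\
$n=2$, $\zeta=1/2$ & $3$ & $L^{1/5}$ & $L^{1/2}$\\
\hline
\end{tabular}
\end{center}
One might expect a lightly damped transient to be the most informative, since it winds through more of the state space. On a fixed record and as $\eps\to0$, the opposite is true. The later windings must be inferred by analytic continuation, and light damping narrows the sector of complex time in which this is possible.

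\section{Concluding Remarks and Future Research}
\label{sec9}

We have found the order of the information that one generic noisy transient carries about an analytic system, jointly in the noise level and the record length. Ordinary least squares extracts it on-line.

The result has several limits. The constants in the exponent are not computed and are not uniform over systems, so the comparison between damping ratios is asymptotic in $\eps$. The order of the estimator grows as $\eps\to0$. The lower bound concerns the full analytic class, and a correct finite parameterization, as in \cite{BOAC}, may do much better.

Two questions remain open. First, the lower bound needs the modal coordinates to extend to $\Omega$, and we do not know the sharp rate on wider complex domains. Second, it would be useful to know how the rate improves when the number of recorded transients grows with $L$, since this would tell how many free experiments can replace a persistently exciting one.

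\end{document}
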